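\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}

\title{Which Queries Miss a Class?\\ A Short Analysis of Batch Labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the labeling of a dataset with $N$ classes by an oracle that sorts any $k$ samples into groups of the same class. Lahouti, Kostina and Hassibi proposed a randomized batch algorithm for this task. They determined its class distribution, batch size and query rate in each round, and deduced a rate of $O(N/k^2)$. We give a shorter proof of their theorem that uses a single probability, namely that a given set of positions misses a given class. For one query it yields their formulas. For two queries it yields the law of large numbers that the original proof assumes. A further monotonicity argument shows that the number of rounds may grow with the dataset, provided that the batch stays large.
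\end{abstract}

\begin{IEEEkeywords}
Labeling, clustering, query rate, occupancy problem
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{E}{xpert} time is often the main cost of building a labeled dataset. When there are many classes, an expert may find it easier to say which of a few samples belong together than to name their classes. Removing duplicate records from a database is a typical example. The question is then how many comparisons are needed per sample.

Lahouti and Hassibi \cite{LH} formalized the comparison of $k$ samples as $k$-ary incidence coding ($k$IC). Lahouti, Kostina and Hassibi \cite{LKH} built three labeling algorithms on it. Their central result, \cite[Theorem~2]{LKH}, describes a randomized batch algorithm for an arbitrary class distribution. For $N\gg k$ equally likely classes it gives about $2N/(k(k-1))$ queries per sample. Later, Black, Mazumdar and Saha \cite{BMS} obtained nearly matching worst-case bounds for deterministic algorithms with these queries and a limited number of rounds. Chakrabarty, Dudeja and Saulpic \cite{CDS} studied randomized partition learning in constantly many rounds. These works analyze other algorithms, and we know of no second proof of the theorem of \cite{LKH}.

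Here we reprove that theorem and its two corollaries. The original proof introduces an auxiliary outcome variable, specifies its law given the contents of a query, and averages over those contents. We replace this construction by one observation:
\begin{quote}
\emph{A query returns exactly one sample of a class, unless it misses the class altogether.}
\end{quote}
If the $k$ samples are treated as independent, as they are in \cite{LKH}, a class of probability $\pi_i$ is missed with probability $(1-\pi_i)^k$. A batch of size $L$ thus leaves on average $\frac Lk(1-(1-\pi_i)^k)$ samples of the class, and all the formulas are read off from this number. Looking at two queries at once makes the independence assumption unnecessary and justifies iteration.

The tools are classical. Counting classes through the event that they are missed is standard for occupancy problems \cite{GHP}, and the version without replacement is Hurlbert's rarefaction formula \cite{Hurlbert}. For a growing number of rounds we use the fact that order-preserving homogeneous maps do not expand Thompson's metric \cite{Thompson,BNS}. Iterates of a homogeneous mean map also appear in a law of large numbers for two-sex branching processes \cite{FVZ}. What we need from these ideas is proved below.

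Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:batch} states the results, Section~\ref{sec:compare} compares the two proofs, and Section~\ref{sec:conc} concludes. The proofs are collected in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Data Set}
Fix $N\ge2$, $k\ge2$ and a class distribution $\bpi=(\pi_1,\dots,\pi_N)$. Classes that do not occur are discarded, so every $\pi_i$ is positive. The dataset has $L$ samples, and its class proportions converge in probability to $\bpi$ as $L\to\infty$. This covers both prescribed class sizes and independently drawn labels. We write $A\simeq B$ if $A/B\to1$ in probability as $L\to\infty$.

\subsection{Query Scheme}
A $k$IC query reveals which of $k$ samples share a class. The batch algorithm \cite[Algorithm~2]{LKH} starts with the whole dataset and repeats the following round.
\begin{enumerate}
\item Shuffle the current $n$ samples uniformly at random and cut the list into $\lfloor n/k\rfloor$ queries of size $k$.
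\item In each query, keep one sample from each class present. The other samples of the query are \emph{settled}.
\item Form the next batch from the kept samples and the fewer than $k$ samples left over in step~1.
\end{enumerate}
In \cite{LKH} the algorithm halts when there are no more mergers. We may ignore this rule, because the proofs show that, with probability tending to one, every round under consideration settles some samples.

\subsection{Query Efficiency}
Let $n_{r,i}$ be the number of samples of class $i$ at the start of round $r$, and let $L_r=\sum_i n_{r,i}$. A uniformly chosen member of this batch is settled in round $r$ with probability
\[
P(s\in\mathcal L_r)=\E[1-L_{r+1}/L_r].
\]
As in the analysis of \cite{LKH}, the query rate $R_{1:m}$ is the number of queries made in rounds $1,\dots,m$ divided by the number of samples settled in them.

\section{Batch Processing with $k$IC}\label{sec:batch}
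Starting from $\bpi^{(1)}=\bpi$, define
\begin{equation}\label{eq:rec}
\pi^{(r+1)}_i=\frac{1-(1-\pi^{(r)}_i)^k}{N-\sum_{j=1}^N(1-\pi^{(r)}_j)^k},
\qquad
P_r=1-\frac1k\sum_{j=1}^N\Big(1-(1-\pi^{(r)}_j)^k\Big),
\end{equation}
and
\begin{equation}\label{eq:rate}
\ell_m=L\prod_{j=1}^{m-1}(1-P_j),
\qquad
\bar R_{1:m}=\frac1k\,
\frac{\sum_{r=1}^m\prod_{j=1}^{r-1}(1-P_j)}
{\sum_{r=1}^mP_r\prod_{j=1}^{r-1}(1-P_j)}.
\end{equation}
The main theorem says that these quantities describe the algorithm.

\begin{theorem}[{\cite[Theorem~2]{LKH}}]\label{thm:main}
For every $m\ge1$ and every class $i$,
\begin{equation}\label{eq:main}
\frac{n_{m+1,i}}{L_{m+1}}\simeq\pi^{(m+1)}_i,\qquad
P(s\in\mathcal L_m)\simeq P_m,\qquad
L_m\simeq\ell_m,\qquad
R_{1:m}\simeq\bar R_{1:m}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The statement in the arXiv version of \cite{LKH} prints the settling probability as $1-\frac1k\sum_j(1-\pi_j)^k$. This is a misprint, since it equals $-1/8$ for $k=2$ and four equally likely classes. The expression in \eqref{eq:rec} is the one derived in the appendix of \cite{LKH} and used in its corollaries.
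\end{remark}

Equally likely classes give the rate $O(N/k^2)$ of \cite[Corollary~3]{LKH}. We state its approximation as a pair of inequalities.

\begin{corollary}\label{cor:unif}
If $\bpi$ is uniform, then every $\bpi^{(r)}$ is uniform, every $P_r$ equals
$P^u:=1-\frac Nk\big(1-(1-\frac1N)^k\big)$, and
\[
\frac{2N}{k(k-1)}\le\bar R_{1:m}=\frac1{kP^u}\le\frac{2(N+k-2)}{k(k-1)}.
\]
For any $\bpi$ we have $P_r\ge P^u$, and so the upper bound still holds. It is $O(N/k^2)$ for $k\le N$.
\end{corollary}

At the other extreme, one dominant class makes the first round's rate nearly independent of $N$ \cite[Corollary~4]{LKH}.

\begin{corollary}\label{cor:big}
Let $\pi_N=1-\epsilon$ and $\pi_i=\epsilon/(N-1)$ for $i<N$. Up to errors $O(\epsilon^2)$ as $\epsilon\to0$,
\[
\pi^{(2)}_N=1-k\epsilon,\qquad
\pi^{(2)}_i=\frac{k\epsilon}{N-1}\quad(i<N),\qquad
\bar R_{1:1}=\frac1{k-1}+\frac{k\epsilon}{(k-1)^2}.
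\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor} for both corollaries.
\end{proof}

In \cite{LKH} the number of rounds is restricted only by the informal condition $L_m\gg1$. This could also be read as allowing $m$ to grow with $L$. The next result covers that reading, with no condition on how fast the last batch size tends to infinity.

\begin{theorem}\label{thm:grow}
The relations \eqref{eq:main} hold for every choice of $m=m(L)$ such that $\ell_m\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:grow}.
\end{proof}

\section{Comparison of the Proofs}\label{sec:compare}
The proof in \cite{LKH} is itself elementary. Table~\ref{tab:compare} shows which of its steps are removed. The saving comes from never asking how many times a class occurs in a query. The final bookkeeping, which normalizes the counts and divides queries by settled samples, is common to both proofs.

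\begin{table}[h]
\centering
\begin{tabular}{|p{0.52\linewidth}|p{0.38\linewidth}|}
\hline
Proof in \cite{LKH} & Appendix~\ref{app:main}\\ \hline\hline
Auxiliary outcome variable with $N+1$ values & Not needed\\ \hline
Its law given the $k$ labels, using Hamming distances & Not needed\\ \hline
Average over label vectors, by a binomial sum over multiplicities & One event: $k$ positions miss the class\\ \hline
Law of large numbers, invoked without proof in each round & The same event for $2k$ positions\\ \hline
\end{tabular}
\caption{Steps in the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

Appendix~\ref{app:grow} is not used for Theorem~\ref{thm:main} or the corollaries. It has no counterpart in \cite{LKH}, where the accumulation of errors over rounds is not estimated.

\section{Concluding Remarks}\label{sec:conc}
The class distribution, settling probability, batch size and query rate of the batch algorithm all follow from the fraction of queries that miss each class. The argument relies on the fresh shuffle in every round. It does not address the two sequential algorithms of \cite{LKH}. It would be interesting to see whether a similar count survives when the oracle makes errors, since a query may then return several samples of a class, or none.

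\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put
\begin{equation}\label{eq:f}
f(p)=\frac{1-(1-p)^k}{k}=\frac pk\sum_{t=0}^{k-1}(1-p)^t .
\end{equation}
Since $0<f(p)<p$ on $(0,1]$, we have $0<P_r<1$.

\emph{One round.} Take a batch of $n\ge2k$ samples, of which $pn$ belong to a given class. Any $t\le2k$ given positions of the shuffled list miss the class with probability
\[
\prod_{u=0}^{t-1}\frac{n-pn-u}{n-u}=(1-p)^t+O(1/n),
\]
where the constant depends only on $k$. Let $Z$ be the fraction of the $b=\lfloor n/k\rfloor$ queries that miss the class, and let $q=(1-p)^k$. Taking $t=k$ gives $\E Z=q+O(1/n)$. Taking $t=2k$ gives $\E Z^2=q^2+O(1/n)$, as only $b$ of the $b^2$ ordered pairs of queries repeat a query. Hence $\E(Z-q)^2=O(1/n)$.

Each query that does not miss the class returns one sample of it. Including leftovers, the new size of the class is therefore $n'=b(1-Z)+O(1)$, and so
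\begin{equation}\label{eq:key}
\E\big[(n'-nf(p))^2\big]=O(n).
\end{equation}

\emph{Iteration.} Suppose that $L_r\simeq\ell_r$ and $n_{r,i}/L_r\simeq\pi^{(r)}_i$ for all $i$, as is true for $r=1$. Apply \eqref{eq:key} conditionally on the batch. Chebyshev's inequality and the continuity of $f$ give
\[
n_{r+1,i}\simeq\ell_r f(\pi^{(r)}_i).
\]
Summing over $i$ gives $L_{r+1}\simeq\ell_r(1-P_r)=\ell_{r+1}$, and dividing gives $n_{r+1,i}/L_{r+1}\simeq\pi^{(r+1)}_i$. This completes the induction. The settled fraction $1-L_{r+1}/L_r$ is bounded and tends to $P_r$ in probability, so its mean also tends to $P_r$. Finally, round $r$ makes $\lfloor L_r/k\rfloor\simeq\ell_r/k$ queries and settles $L_r-L_{r+1}\simeq P_r\ell_r$ samples. Summing each over $r\le m$ and dividing gives $R_{1:m}\simeq\bar R_{1:m}$. \qed

\section{Proofs of the Corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:unif}}
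By symmetry, \eqref{eq:rec} fixes the uniform distribution. Thus $P_r=1-Nf(1/N)=P^u$ and $\bar R_{1:m}=1/(kP^u)$. By \eqref{eq:f},
\[
kP^u=\sum_{t=1}^{k-1}\big(1-(1-1/N)^t\big).
\]
Bernoulli's inequality gives $(1-1/N)^t\ge1-t/N$ and $(1-1/N)^{-t}\ge1+t/(N-1)$. The $t$th term therefore lies between $t/(N+k-2)$ and $t/N$, and summing gives both bounds.

For general $\bpi$, the concavity of $f$ gives $1-P_r=\sum_if(\pi^{(r)}_i)\le Nf(1/N)$. Hence $P_r\ge P^u$, and \eqref{eq:rate} gives $\bar R_{1:m}\le1/(kP^u)$. \qed

\subsection{Proof of Corollary~\ref{cor:big}}
Up to $O(\epsilon^2)$, we have $kf(\pi_N)=1$ and $kf(\pi_i)=k\epsilon/(N-1)$ for $i<N$. These sum to $k(1-P_1)=1+k\epsilon+O(\epsilon^2)$. Substitute into $\pi^{(2)}_i=f(\pi_i)/(1-P_1)$ and $\bar R_{1:1}=1/(kP_1)$. \qed

\section{Proof of Theorem~\ref{thm:grow}}\label{app:grow}
We show that relative errors add over the rounds and are bounded by a geometric series. Implied constants depend only on $N$, $k$ and $\bpi$.

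\emph{Errors are not amplified.} For $x\in(0,\infty)^N$, let $|x|=\sum_ix_i$ and $F(x)_i=|x|f(x_i/|x|)$. For $0<a\le v$, the quantity $vf(a/v)$ increases with $a$ by the first form in \eqref{eq:f}, and with $v$ by the second. So $x\le y$ implies $F(x)\le F(y)$, coordinatewise. Also $F(cx)=cF(x)$ for $c>0$. Applying $F$ to $e^{-\delta}x\le y\le e^{\delta}x$ now shows that
\begin{equation}\label{eq:nonexp}
d(F(x),F(y))\le d(x,y),\qquad\text{where }d(x,y)=\max_i|\log(x_i/y_i)|.
\end{equation}

\emph{Sizes decay geometrically.} The vectors $x_r=\ell_r\bpi^{(r)}$ satisfy $x_{r+1}=F(x_r)$. The all-ones vector satisfies $F(\mathbf1)=\rho\mathbf1$, where $\rho=1-P^u\in(0,1)$. Iterating $F$ on $L(\min_i\pi_i)\mathbf1\le x_1\le L\mathbf1$ shows that every coordinate of $x_r$ is $\Theta(L\rho^r)$. With $\delta_r=(L\rho^r)^{-1/3}$, it follows that
\[
\Delta:=\sum_{r=1}^m\delta_r=O(\delta_m)=O(\ell_m^{-1/3})\to0 .
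\]

\emph{Summing the errors.} Let $n_r=(n_{r,1},\dots,n_{r,N})$. Take $L$ so large that $\Delta\le1/2$, and condition on a dataset with $d(n_1,x_1)\le1/2$. Such datasets have probability tending to one. No class ever disappears, so every $n_r$ is positive.

Call round $r$ \emph{bad} if $d(n_{r+1},F(n_r))>\delta_r$. If no round before $r\le m+1$ is bad, then \eqref{eq:nonexp} and the triangle inequality give
\begin{equation}\label{eq:track}
d(n_r,x_r)\le d(n_1,x_1)+\Delta\le1 .
\end{equation}
All coordinates of $n_r$ and $F(n_r)$ are then $\Theta(\delta_r^{-3})$. For round $r\le m$ to be bad, some $n_{r+1,i}$ must therefore differ from $F(n_r)_i$ by $\Omega(\delta_r^{-2})$. By \eqref{eq:key} and Chebyshev's inequality, this has conditional probability $O(\delta_r^{-3}/\delta_r^{-4})=O(\delta_r)$. Summing over the possible first bad rounds, one of the $m$ rounds is bad with probability $O(\Delta)$.

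Since $d(n_1,x_1)\to0$ in probability, \eqref{eq:track} gives $\max_{r\le m+1}d(n_r,x_r)\to0$ in probability. This proves the first and third relations in \eqref{eq:main}. Because $\ell_r\ge\ell_m\to\infty$ and $P_r\ge P^u>0$, it also gives $\lfloor L_r/k\rfloor\simeq\ell_r/k$ and $L_r-L_{r+1}\simeq P_r\ell_r$, uniformly in $r\le m$. The other two relations follow as at the end of Appendix~\ref{app:main}. \qed

\end{document}
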